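# THE EXACT ACCURACY OF THE OPTIMAL CONTROL/DUAL COST FUNCTIONAL FOR A RECTANGULAR DAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the cost functional of the optimal control/dual method locates the wet region of a homogeneous rectangular dam, with positive tail water and with its crest at the upstream level. Among Lipschitz trial domains with area error at least $s$, the least cost is asymptotic to $2\pi^2s^3/(27\ell^4)$ as $s\to0$, where $\ell$ is the length of the dry part of the downstream face. The asymptotically extremal errors are cycloidal films on that face. Away from the vertical faces the optimal exponent is 2 instead of 3.

## 1. Introduction

Consider a homogeneous dam $\hat\Omega=(0,L)\times(0,y_1)$ standing on an impervious base $\Gamma_0$. Water of depth $y_1$ covers its left face $\Gamma_1$, and water of depth $y_2\in(0,y_1)$ covers the lower part $\Gamma_2$ of its right face. The wet region $\Omega$, its upper boundary $\Gamma$, the seepage face $\Gamma_\sigma$ and the head $u$ satisfy

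$$
\begin{cases}
\Delta u=0&\text{in }\Omega,\\
u=y_i&\text{on }\Gamma_i,\ i=1,2,\\
u=y&\text{on }\Gamma\cup\Gamma_\sigma,\\
\partial u/\partial\nu=0&\text{on }\Gamma\cup\Gamma_0,\\
\partial u/\partial\nu\le0&\text{on }\Gamma_\sigma .
\end{cases}\tag{1.1}
$$

Baiocchi [2] reduced (1.1) to an obstacle problem. We denote the resulting wet region by $\Omega^*$. Its free boundary reaches the right face at a height $y_s$, and leaves a segment of length $\ell=y_1-y_s$ dry.

Haslinger, Hoffmann and Mäkinen [10], following Begis and Glowinski [3], treat $\Omega$ as a control. They impose the Dirichlet condition on $\Gamma$ and minimize a functional $F(\Omega)$ which measures the flux across $\Gamma$. Unlike [3], they do not require $\Gamma$ to be monotone or concave. In compact classes of domains they prove that minimizers exist and that subsequences of discrete minimizers converge. Suzuki and Tsuchiya [14] used a closely related variational principle to prove convergence of trial free boundary methods. For the Bernoulli problem, Eppler and Harbrecht [7] computed the shape Hessian of the analogous Kohn–Vogelius functional and showed that the formulation is algebraically ill-posed. Area estimates for free boundaries of finite element solutions on a fixed domain can be found in [13].

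These works do not tell us how far from $\Omega^*$ a trial domain of small cost can be. Since a computation stops at a positive cost, this question limits what the method of [10] can certify. We answer it for the dam above, which is the first test problem of [10]. Without any compactness assumption we prove

$$
\inf\{F(\Omega):\ |\Omega\,\triangle\,\Omega^*|\ge s\}=\Big(\frac{2\pi^2}{27\,\ell^4}+o(1)\Big)s^3,\qquad s\to0+ .
$$

A smooth local displacement of $\Gamma$ has a quadratic cost, so the exponent 3 has a different origin. The function $u=y$ satisfies both free boundary conditions on every vertical line. Hence a thin film on the dry part of the right face is charged only for the variation of its thickness. We show that, to leading order, the cheapest way to commit an area error is such a film with a cycloidal profile. Compactness of the admissible class does not improve the exponent.

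The lower bound uses the weak form of (1.1) introduced in [1], [4]. It rests on a comparison argument related to the uniqueness proof of Carrillo and Chipot [5]. We average over translates of the exact solution, an idea familiar from Kuznetsov's error estimates for conservation laws [12]. The films are constructed by Baiocchi's transformation with perturbed data.

## 2. Setting of the problem

**Definition 2.1.** Let $\Gamma$ be a simple arc in the closure of $\hat\Omega$, joining $(0,y_1)$ to a point $(L,y_e)$ with $y_e\ge y_2$. Suppose that it meets the base and the vertical faces only at its end points. Put $\Gamma_\sigma=\{L\}\times(y_2,y_e)$, and let $\Omega$ be the domain enclosed by $\Gamma_0,\Gamma_1,\Gamma_2,\Gamma_\sigma,\Gamma$. We write $\Omega\in\tilde{\mathcal O}$ if $\Omega$ is a Lipschitz domain.

The arc need not be a graph, and no bound on Lipschitz constants is imposed. For $\Omega\in\tilde{\mathcal O}$ let

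$$
V_0=\{v\in H^1(\Omega)\mid v=0\text{ on }\Gamma_1\cup\Gamma_2\cup\Gamma_\sigma\},\qquad V=\{v\in V_0\mid v=0\text{ on }\Gamma\}.
$$

The *state* $u\in H^1(\Omega)$ takes the Dirichlet values in (1.1) and satisfies $(\nabla u,\nabla v)_{0,\Omega}=0$ for all $v\in V$. As in [10], the *cost* is

$$
F(\Omega)=\tfrac12\|\nabla z\|^2_{0,\Omega},\qquad\text{where } z\in V_0,\quad(\nabla z,\nabla v)_{0,\Omega}=(\nabla u,\nabla v)_{0,\Omega}\quad\forall v\in V_0 .
$$

Let $Q=(0,L)\times(0,2y_1)$, and let $\mathcal V$ consist of the functions in $H^1(Q)$ that vanish for $x=0$ and $x=L$. We write $I$ for the characteristic function of $\Omega$ and put $e_2=(0,1)$, $d=\min(x,L-x)$. The letters $C,c$ denote positive constants depending only on $L,y_1,y_2$.

The *pressure* $p$ equals $u-y$ in $\Omega$ and zero in $Q\setminus\Omega$. It belongs to $H^1(Q)$, its traces on the two vertical sides are $(y_1-y)^+$ and $(y_2-y)^+$, and

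$$
\int_Q(\nabla p+Ie_2)\cdot\nabla v=\int_\Omega\nabla z\cdot\nabla v\qquad\forall v\in\mathcal V.\tag{2.1}
$$

**Remark 2.1.** We have $0\le p\le y_1$. Indeed, testing the state problem with $v=(y-u)^+$ gives $\int_\Omega|\nabla v|^2=\int_\Omega v_y=-\int_{\Gamma_0}v\le0$, and testing with $(u-y_1)^+$ gives $u\le y_1$. In particular $\partial u/\partial\nu\le0$ on $\Gamma_\sigma$. Thus every $\Omega\in\tilde{\mathcal O}$ satisfies the state constraint of [10].

**Lemma 2.1.** *Let $\tilde u\in H^1(\Omega)$ satisfy $\tilde u-u\in V$. Let $\psi\in H^1(\Omega)$ vanish on $\Gamma$ and be constant on $\Gamma_0$. Put $q=(-\psi_y,\psi_x)$. Then $2F(\Omega)\le\|\nabla\tilde u-q\|_{0,\Omega}^2$.*

*Proof:* If $v$ is smooth and vanishes near the closure of $\Gamma_1\cup\Gamma_2\cup\Gamma_\sigma$, then $(q,\nabla v)_{0,\Omega}=\oint_{\partial\Omega}\psi\,dv=0$. Such functions are dense in $V_0$, so $(q,\nabla z)_{0,\Omega}=0$. Also $(\nabla z,\nabla v)_{0,\Omega}=0$ for $v\in V$. Hence $\|\nabla z\|_{0,\Omega}^2=(\nabla u,\nabla z)_{0,\Omega}=(\nabla\tilde u-q,\nabla z)_{0,\Omega}$. ∎

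Next we list the known results that we use. Put $g_i(y)=\frac12((y_i-y)^+)^2$. For a nonnegative $g\in C^{1,1}[0,y_1]$ with $g(y_1)=0$, set

$$\Phi_g=(1-x/L)\,g_1(y)+(x/L)\,g(y).$$

Let $W_g$ minimize $\int_{\hat\Omega}(\frac12|\nabla v|^2+v)$ among all $v\ge0$ equal to $\Phi_g$ on $\partial\hat\Omega$.

- **B1** ([8], [11]). The function $W_g$ has second derivatives in $L^q(\hat\Omega)$ for every $q<\infty$, so it is $C^1$ up to the boundary. Almost everywhere, $\Delta W_g$ is the characteristic function of $\{W_g>0\}$. The boundary of this set has measure zero.
- **B2** ([2], [8], [11]). The function $W^*=W_{g_2}$ satisfies $W^*_x\le0$ and $W^*_y\le0$, and $\Omega^*=\{W^*>0\}=\{0<y<\varphi^*(x)\}$. Here $\varphi^*$ is continuous and strictly decreasing on $[0,L]$, with $\varphi^*(0)=y_1$ and $y_s=\varphi^*(L)\ge y_2$. Its graph $\Gamma^*$ is analytic for $0<x<L$, and $W^*|_{\Omega^*}$ is smooth up to this part of $\Gamma^*$. With $p^*=-W^*_y$, the function $u^*=y+p^*$ solves (1.1) in $\Omega^*$, and $F(\Omega^*)=0$.
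- **B3** ([9]; see also [6]). The function $\varphi^*$ is concave.

We also use the following *comparison principle*. Let $v,v'\ge0$ be $H^2$ functions on a Lipschitz domain. If $\Delta v\ge1$ in $\{v>0\}$, $\Delta v'\le1$ everywhere, and $v\le v'$ on the boundary, then $v\le v'$. It follows by testing with $(v-v')^+$.

**Definition 2.2.** Define $\kappa$ on $[y_s,y_1]$ by

$$
y=y_s+\frac{\ell}{\pi}(\theta+\sin\theta),\qquad\kappa(y)=\frac{2}{3\ell}(1+\cos\theta),\qquad0\le\theta\le\pi .
$$

The *cycloidal film of area* $s$ is $Z(s)=\{(x,y)\mid y_s<y<y_1,\ L-s\kappa(y)<x<L\}$.

We can now state our main result.

**Theorem 2.1.** *Let $c_*=2\pi^2/(27\ell^4)$ and $\mathcal M(s)=\inf\{F(\Omega)\mid\Omega\in\tilde{\mathcal O},\ |\Omega\triangle\Omega^*|\ge s\}$.*

1. *We have $\mathcal M(s)/s^3\to c_*$ as $s\to0+$. The limit is the same if only subgraphs of piecewise linear functions are admitted.*
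2. *Let $\Omega_n\in\tilde{\mathcal O}$, $s_n=|\Omega_n\triangle\Omega^*|\to0+$ and $F(\Omega_n)/s_n^3\to c_*$. Then $\Omega_n\triangle\Omega^*$ differs from $Z(s_n)$ by a set of area $o(s_n)$.*
3. *There are piecewise linear functions $\varphi_n$, converging uniformly to $\varphi^*$, whose subgraphs $\Omega_n\in\tilde{\mathcal O}$ satisfy $|\Omega_n\triangle\Omega^*|>0$ and $F(\Omega_n)=o(|\Omega_n\triangle\Omega^*|^\beta)$ for every $\beta<3$.*

Sections 3–5 prove the lower bound and assertion 2. Section 6 gives the examples that complete the proof.

## 3. Translates of the exact solution

We need a lower bound for the rate at which the exact pressure decreases with height.

**Lemma 3.1.** *There is $c_0>0$ such that $c_0(L-x)\le W^*_{yy}\le1$ in $\Omega^*$.*

*Proof:* Write $W=W^*$ and $k_0=(y_1-y_2)/L$. The comparison principle gives $W\ge\frac12((y_1-y-k_0x)^+)^2$, with equality for $x=0$. Thus $W_x(0,y)\ge-k_0(y_1-y)$.

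The function

$$h=(y-y_s)W_x-(x+k_0\ell)W_y$$

is harmonic in $\Omega^*$ and continuous in its closure. It vanishes on $\Gamma^*$. It is nonnegative on the base and on the right side of $\Omega^*$, where $y\le y_s$, and on $\Gamma_1$ by the preceding bound. Hence $h\ge0$, and $\partial h/\partial\nu\le0$ on $\Gamma^*$.

On $\Gamma^*$ we have $\nabla W=0$ and $D^2W=\nu\otimes\nu$. The last inequality therefore gives $(\varphi^*-y_s)|\varphi^{*\prime}|\le L+k_0\ell$. Concavity gives $|\varphi^{*\prime}|\le(\varphi^*-y_s)/(L-x)$. Together these yield

$$
W_{yy}=\frac1{1+(\varphi^{*\prime})^2}\ge c_0(L-x)\quad\text{on }\Gamma^*,\qquad c_0=\frac1{2L+k_0\ell}.
$$

Moreover $W_{yy}=1$ on $\Gamma_0\cup\Gamma_1\cup\Gamma_2$, and $W_{yy}=0$ on the seepage face. So the harmonic functions $1-W_{yy}$ and $W_{yy}-c_0(L-x)$ have nonnegative boundary values, except possibly at the end points $X_j$ of these boundary pieces.

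These finitely many points are removable. The negative part of either function, extended by zero, is subharmonic off the points $X_j$ and belongs to $L^4$. By the mean value inequality it is $O(|X-X_j|^{-1/2})$ near $X_j$. Since $\Omega^*$ is convex, it carries for each $j$ a positive harmonic function comparable to $|X-X_j|^{-3/4}$. Add a small multiple of the sum of these functions, apply the minimum principle, and let the multiple tend to zero. ∎

Let $P=p^*$ in $\Omega^*$ and $P=0$ above $\Gamma^*$. For $-y_2<y<0$ put $P(x,y)=u^*(x,-y)-y$. Then $P+y$ is harmonic across the base. By Lemma 3.1,

$$
c_0(L-x)\le-P_y\le1\ \text{ in }\Omega^*,\qquad c_0(L-x)\le 1\le-P_y\le2\ \text{ for }y<0.\tag{3.1}
$$

For $|t|\le y_2/4$ define

$$P_t(x,y)=P(x,y-t),\qquad\Omega^*_t=\{(x,y)\in Q\mid y<\varphi^*(x)+t\}.$$

Let $I_t$ be the characteristic function of $\Omega_t^*$. The traces of $P_t$ on the vertical sides are $(y_i+t-y)^+$. By (3.1),

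$$
\partial_tP_t\ge c_0(L-x)\quad\text{and}\quad P_t\ge c_0(L-x)(\varphi^*(x)+t-y)\qquad\text{in }\Omega^*_t.\tag{3.2}
$$

**Lemma 3.2.** *If $v\in\mathcal V$ and $tv\le0$, then $\int_Q(\nabla P_t+I_te_2)\cdot\nabla v\le0$.*

*Proof:* For $t=0$ the integral vanishes, because $F(\Omega^*)=0$. For $t\ne0$, apply Green's formula to $P+y$ in the strip between $y=0$ and $y=-t$. It shows that the integral equals

$$\int_0^L\big(-P_y(x,-t)-1\big)\,v(x,0)\,dx .$$

By (3.1), the first factor is nonnegative for $t>0$ and nonpositive for $t<0$. ∎

## 4. Weighted error estimates

This section establishes the following estimate.

**Theorem 4.1.** *For every $\Omega\in\tilde{\mathcal O}$ and every $0<w\le L/2$,*

$$
\int_{\Omega\triangle\Omega^*}\min(d,w)+w\,\|p-p^*\|_{L^1(Q)}\le C\sqrt{wF(\Omega)}.\tag{4.1}
$$

*In particular,*

$$
F(\Omega)\ge c\Big(\int_{\Omega\triangle\Omega^*}d\Big)^2\qquad\text{and}\qquad F(\Omega)\ge c\,|\Omega\triangle\Omega^*|^3.\tag{4.2}
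$$

Two lemmas prepare the proof. Let $\varepsilon>0$ be any number with $2F(\Omega)\le\varepsilon^2$. Let $0<r\le y_2/4$, and let $T$ be either $(0,r)$ or $(-r,0)$. Put

$$
\begin{aligned}
G_t&=(p-P_t)^+,&E_t&=\Omega\setminus\Omega^*_t&&\text{for }t>0,\\
G_t&=(P_t-p)^+,&E_t&=\Omega^*_t\setminus\Omega&&\text{for }t<0.
\end{aligned}
$$

In both cases $G_t$ vanishes on the vertical sides and on the top of $Q$.

**Lemma 4.1.** *Let $\xi\in\mathcal V$ be Lipschitz, with $0\le\xi\le K(L-x)$. Then*

$$
\frac1r\int_T\Big(\int_Q\nabla G_t\cdot\nabla\xi+\int_{E_t}\xi_y\Big)dt\le\varepsilon\|\nabla\xi\|_{0,Q}+\frac{K\varepsilon^2}{4c_0r}.\tag{4.3}
$$

*Proof:* Let $\delta>0$. Define $S(\sigma)=\min(\sigma^+/\delta,1)$ if $T=(-r,0)$, and $S(\sigma)=\min(\sigma^+/\delta,1)-1$ if $T=(0,r)$. Put $h=P_t-p$ and $v=S(h)\xi$. Then $v\in\mathcal V$ and $tv\le0$. Lemma 3.2 and (2.1) give

$$
\int_Q\big(\nabla h+(I_t-I)e_2\big)\cdot\nabla v\le-\int_\Omega\nabla z\cdot\nabla v .
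$$

Insert $\nabla v=\xi S'(h)\nabla h+S(h)\nabla\xi$. Where $S'(h)\neq0$ we have $P_t>p\ge0$, so $I_t=1$. Outside $\Omega$ we have $h=P_t$. In $\Omega$ we use $-\nabla z\cdot\nabla h\le|\nabla h|^2+\frac14|\nabla z|^2$. The integrals of $\xi S'(h)|\nabla h|^2$ over $\Omega$ then cancel, and we obtain

$$
\begin{aligned}
&\int_QS(h)\big(\nabla h+(I_t-I)e_2\big)\cdot\nabla\xi+\int_{Q\setminus\Omega}\xi S'(P_t)\big(|\nabla P_t|^2+\partial_yP_t\big)\\
&\qquad\le\varepsilon\|\nabla\xi\|_{0,Q}+\frac14\int_\Omega\xi S'(h)|\nabla z|^2 .
\end{aligned}\tag{4.4}
$$

We average (4.4) over $t\in T$ and let $\delta\to0$.

At a fixed point of $Q$, (3.2) shows that the set of $t$ with $0<h<\delta$ has length at most $\delta/(c_0(L-x))$. Hence the average of $\xi S'(h)$ is at most $K/(c_0r)$. This bounds the averaged right side of (4.4) by the right side of (4.3).

For the second term on the left, consider

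$$J_\delta=\frac1r\int_TS'(P_t)\big(|\nabla P_t|^2+\partial_yP_t\big)\,dt .$$

Since $\partial_yP_t=-\partial_tP_t$, we have $J_\delta\ge-1/r$. Fix $(x,y)\in Q$. By (3.2), the average of $S'(P_t)$ is at most $1/(rc_0(L-x))$. Moreover, only points $(x,y-t)$ within distance $\delta/(c_0(L-x))$ below $\Gamma^*$ contribute to $J_\delta$. On $\Gamma^*$ we have $\nabla P=-\nu_2\nu$, and hence $|\nabla P|^2+P_y=0$. It follows that $J_\delta\to0$ pointwise. By Fatou's lemma, the averaged second term has a nonnegative lower limit.

In the first term, $S(h)$ tends to the characteristic function of $\{h>0\}$ if $t<0$, and to minus that of $\{h\le0\}$ if $t>0$. We have $h>0$ in $\Omega^*_t\setminus\Omega$ and $h\le0$ in $\Omega\setminus\Omega_t^*$. By dominated convergence, the averaged first term tends to the left side of (4.3). ∎

**Lemma 4.2.** *Let $0<w\le L/2$, and suppose that $r=\varepsilon w^{-1/2}\le y_2/4$. Then*

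$$
\frac1r\int_T\Big(\frac1w\int_{\{d<w\}}G_t+w\int_QG_t+\int_{E_t}\min(d,w)\Big)dt\le C\varepsilon w^{1/2}.\tag{4.5}
$$

*Proof:* Let $\omega(x)$ vanish at $0$ and $L$, with $-\omega''=1/w+w/L^2$ where $d<w$ and $-\omega''=w/L^2$ elsewhere. Direct integration gives

$$\tfrac12\min(d,w)\le\omega\le\min(2d,w),\qquad\int_0^L(\omega')^2\,dx\le Cw .$$

Take $\xi=\omega(x)\big(1+y^2/(4L^2)\big)$ in Lemma 4.1. The right side of (4.3) is at most $C\varepsilon w^{1/2}$.

Since $\xi_y=0$ on the base, $\int_Q\nabla G_t\cdot\nabla\xi=-\int_QG_t\Delta\xi$. Here $-\Delta\xi\ge w/(2L^2)$ everywhere, and $-\Delta\xi\ge1/w$ where $d<w$. Also $\xi_y\ge0$, and $\xi_y\ge c\min(d,w)$ for $y\ge y_2/2$. This proves (4.5), apart from the integral over $E_t\cap\{y<y_2/2\}$.

That set is empty for $t>0$. For $t<0$ we have $G_t=P_t\ge y_2/4$ on it, because $u^*\ge y_2$ by the maximum principle. Its contribution is therefore at most $Cw\int_QG_t$. ∎

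*Proof of Theorem 4.1:* Put $r=\varepsilon w^{-1/2}$. The left side of (4.1) never exceeds $Cw$. If $r>y_2/4$, it is thus at most $C\varepsilon w^{1/2}$.

Otherwise apply Lemma 4.2 to both intervals $T$. We have $|\Omega_t^*\triangle\Omega^*|\le Lr$ and $|P_t-p^*|\le2r$. Replacing the translates by the exact solution therefore adds at most $Cwr=C\varepsilon w^{1/2}$. Letting $\varepsilon$ decrease to $\sqrt{2F(\Omega)}$ proves (4.1).

The choice $w=L/2$ gives the first inequality in (4.2). Next, (4.1) implies

$$|\Omega\triangle\Omega^*|\le2y_1w+C\sqrt{F(\Omega)/w}.$$

If $0<F(\Omega)^{1/3}\le L/2$, take $w=F(\Omega)^{1/3}$ to obtain the second inequality. For larger $F(\Omega)$ it is trivial, and for $F(\Omega)=0$ it follows from the first. ∎

## 5. The exact constant

We now locate the part of the error which can be of order $F^{1/3}$. Put $\tau=(2\pi/\ell^2)^{1/3}$, so that $c_*=\tau^6/54$.

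**Theorem 5.1.** *Let $\Omega_n\in\tilde{\mathcal O}$ and $\rho_n\to0+$ satisfy $2F(\Omega_n)\le\rho_n^3$. Put $D_n=\Omega_n\triangle\Omega^*$. Then*

$$\limsup_{n\to\infty}|D_n|/\rho_n\le3/\tau^2 .$$

*If $|D_n|/\rho_n\to3/\tau^2$, then $|D_n\triangle Z(3\rho_n/\tau^2)|=o(\rho_n)$.*

We omit the index $n$. Fix $M>1$ and $0<\gamma<\ell/4$, and put

$$\varepsilon=\rho^{3/2},\qquad w=M\rho,\qquad J=(y_s+2\gamma,y_1),\qquad Y=\Omega\cap\big((L-w,L)\times J\big).$$

The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with all other parameters fixed. For large $n$ the set $Y$ does not meet $\Omega^*$, so $Y\subset D$.

**Lemma 5.1.** *We have $|D\setminus Y|\le C(M^{-1/2}+M\gamma)\rho+o(\rho)$.*

*Proof:* By (4.1), the part of $D$ where $d\ge w$ has area at most $C\varepsilon w^{-1/2}=CM^{-1/2}\rho$. The rectangles

$$(0,w)\times(y_1-\gamma,y_1),\qquad(L-w,L)\times(y_s-\gamma,y_s+2\gamma)$$

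have total area $4M\gamma\rho$.

Let $E$ be the rest of $D\setminus Y$. Up to a null set, it lies in $\{x<w,\ y<y_1-\gamma\}\cup\{x>L-w,\ y<y_s-\gamma\}$. With $r=\varepsilon w^{-1/2}$ and $n$ large, $\varphi^*(x)-r-y\ge\gamma/2$ on $E$. Thus $E\subset\Omega^*\setminus\Omega$, and (3.2) gives $G_t=P_t\ge c_0\gamma d/2$ on $E$ for all $t\in(-r,0)$.

The first term of (4.5) now yields $\int_Ed=O(\varepsilon w^{3/2})=O(\rho^3)$. Consequently

$$|E|\le2y_1\rho^{3/2}+\rho^{-3/2}\int_Ed=o(\rho).\qquad∎$$

For $y\in J$, let $\rho\mu(y)$ be the measure of the horizontal section $Y_y$ of $Y$. Let $\rho\sigma(y)$ be the measure of the part of $Y_y$ lying in $x<L-\rho\mu(y)$. Moving both parts of the section as far to the right as their definitions allow, we find

$$
\int_{Y_y}(L-x)\,dx\ge\rho^2\Big(\frac{(\mu-\sigma)^2}2+\mu\sigma+\frac{\sigma^2}2\Big)=\rho^2\Big(\frac{\mu^2}2+\sigma^2\Big).\tag{5.1}
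$$

**Lemma 5.2.** *Let $a$ be smooth, nonnegative and nondecreasing on $[y_s,y_1]$. Then*

$$
\int_Ja'(\mu^2+2\sigma^2)\,dy\le\tau\int_Ja^2\mu\,dy+\frac1\tau+\tau a(y_1)^2M\gamma+o(1).\tag{5.2}
$$

*Proof:* Multiply $a$ by a smooth nondecreasing cutoff which is $0$ for $y\le y_s+\gamma$ and $1$ for $y\ge y_s+2\gamma$. Extend the product smoothly to $[0,2y_1]$, by zero below $y_s$, and call it $\tilde a$.

Choose $x_0\in(0,L)$ with $\varphi^*(x_0)<y_s+\gamma$. Let $\vartheta(x)$ be smooth, with $0\le\vartheta\le1$, equal to $0$ for $x\le x_0$ and to $1$ near $L$. We test (2.1) with

$$v=\vartheta(x)\min(L-x,w)\,\tilde a(y).$$

The exact pressure vanishes on the support of $v$. By (4.1), the integral of $p$ over this support is $O(\varepsilon)$. Also $p(L,y)=0$ wherever $\tilde a(y)\ne0$. Integration by parts gives, for large $n$,

$$
\int_Q\nabla p\cdot\nabla v=\int_0^{y_1}p(L-w,y)\,\tilde a(y)\,dy+O(w\varepsilon).
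$$

The integral on the right is nonnegative, and $w\varepsilon=o(\rho^2)$.

Next, $v_y\ge0$ in $\Omega$, so (5.1) gives

$$\int_\Omega v_y\ge\frac{\rho^2}2\int_Ja'(\mu^2+2\sigma^2)\,dy .$$

Finally, $v_y=O(w)$ everywhere. We have $v_x=-\tilde a$ for $x>L-w$, and $v_x=O(w)$ elsewhere. Thus

$$
\|\nabla v\|_{0,\Omega}^2\le\rho N+o(\rho),\qquad N=\int_Ja^2\mu\,dy+a(y_1)^2M\gamma .
$$

Insert these estimates into (2.1) and use $\|\nabla z\|_{0,\Omega}\le\rho^{3/2}$. The left side of (5.2) is then at most $2\sqrt N+o(1)$, and $2\sqrt N\le\tau N+1/\tau$. ∎

*Proof of Theorem 5.1:* Fix $0<b<\pi/(4\ell)$, and let $a$ solve

$$a'=b(1+a^2)^2,\qquad a(y_s)=0 .$$

Explicitly, $a=\tan(\theta/2)$ with $y-y_s=(\theta+\sin\theta)/(4b)$. Since $4b\ell<\pi$, the solution is smooth on $[y_s,y_1]$. Put

$$\mu_b=\frac{\tau}{2b(1+a^2)}=\frac{\tau}{4b}(1+\cos\theta).$$

Completing the square gives

$$
\tau(1+a^2)\mu-a'\mu^2=\frac{\tau^2}{4b}-a'(\mu-\mu_b)^2 .
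$$

Integrate this identity over $J$, add (5.2), and divide by $\tau$. We have $a'\ge b$ and $|Y|=\rho\int_J\mu\,dy$. Together with Lemma 5.1, this yields

$$
\frac{|D|}{\rho}+\frac b\tau\int_J\big((\mu-\mu_b)^2+2\sigma^2\big)dy\le\frac{\tau\ell}{4b}+\frac1{\tau^2}+CM^{-1/2}+C_bM\gamma+o(1),\tag{5.3}
$$

where $C_b$ depends only on $b$ and the dam. Let successively $n\to\infty$, $\gamma\to0$, $M\to\infty$ and $b\to\pi/(4\ell)$. The right side tends to $\tau\ell^2/\pi+1/\tau^2=3/\tau^2$. This proves the first assertion.

Suppose now that $|D|/\rho\to3/\tau^2$. Then the integral in (5.3) tends to zero under the same succession of upper limits. Also $\mu_b$ converges uniformly to $\mu_*=3\kappa/\tau^2$ as $b\to\pi/(4\ell)$. Comparison of horizontal sections gives

$$
\frac{|D\triangle Z(3\rho/\tau^2)|}{\rho}\le\frac{|D\setminus Y|}{\rho}+\int_J\big(2\sigma+|\mu-\mu_b|+|\mu_b-\mu_*|\big)dy+2\gamma\max\mu_* .
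$$

Every term on the right tends to zero under these limits. The left side does not depend on $\gamma,M,b$, and the second assertion follows. ∎

**Corollary 5.1.** *We have $\liminf_{s\to0+}\mathcal M(s)/s^3\ge c_*$, and assertion 2 of Theorem 2.1 holds.*

*Proof:* Suppose that $|\Omega_n\triangle\Omega^*|\ge s_n\to0+$ and $F(\Omega_n)\le\lambda s_n^3$ for some $\lambda>0$. Theorem 5.1 with $\rho_n=(2\lambda)^{1/3}s_n$ gives $(2\lambda)^{-1/3}\le3/\tau^2$, that is, $\lambda\ge c_*$. For assertion 2 take $\rho_n^3=2F(\Omega_n)$, and use $|Z(s)\triangle Z(s')|=|s-s'|$. ∎

## 6. Examples

Call $m\in C^{1,1}[0,y_1]$ a *profile* if it is nonincreasing, equals a positive constant on $[0,y_s]$, and vanishes at $y_1$. A film of thickness $\delta m$ must be joined to $\Omega^*$ at a cost $o(\delta^3)$. We obtain this junction from the obstacle problem.

**Lemma 6.1.** *Let $m$ be a profile. For small $\delta>0$ there is a piecewise linear function $\varphi_\delta\ge\varphi^*$ whose subgraph $\Omega_\delta$ belongs to $\tilde{\mathcal O}$ and satisfies*

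$$
2F(\Omega_\delta)\le\delta^3\int_{y_s}^{y_1}m\,(m')^2dy+O(\delta^4),\qquad|\Omega_\delta\triangle\Omega^*|\ge\delta\int_{y_s}^{y_1}m\,dy-o(\delta).\tag{6.1}
$$

*Proof:* Put

$$U=\frac{1+\delta}2\big((x-L+\delta m(y))^+\big)^2,\qquad g=g_2+U(L,\cdot),\qquad W=W_g .$$

For small $\delta$, the function $U$ vanishes near $x=0$, and $\Delta U=(1+\delta)(1+O(\delta^2))\ge1$ in $\{U>0\}$. Also $g\le g_1$, since $g_2\le(y_2/y_1)^2g_1$ and $m(y)=O(y_1-y)$. We have $U\le\Phi_g$ on $\partial\hat\Omega$; on the base this follows from the convexity of $U(\cdot,0)$. The comparison principle gives

$$
\max(U,W^*)\le W\le\min\big(g_1(y),\ \Phi_g(x,0),\ W^*+\delta^2m(0)^2\big).\tag{6.2}
$$

For $t>0$, compare $W(x,y+t)$ with $W(x,y)$ on $(0,L)\times(0,y_1-t)$. They are ordered on the base by (6.2), and on the other sides by the monotonicity of the data. Thus $W$ is nonincreasing in $y$.

The closure of $\{W>0\}$ therefore has the form $\{0\le y\le f(x)\}$, where $f$ is upper semicontinuous and $\varphi^*\le f\le y_1$. By B1, it differs from $\{W>0\}$ by a null set. Take any piecewise linear $\varphi_\delta$ with

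$$f\le\varphi_\delta\le y_1,\qquad\int_0^L(\varphi_\delta-f)\,dx\le\delta^4.\tag{6.3}$$

Its subgraph $\Omega_\delta$ belongs to $\tilde{\mathcal O}$ and contains $\{W>0\}$. Both $\nabla W$ and $\nabla U$ vanish on the graph $\Gamma$ of $\varphi_\delta$. Where $\Gamma$ touches the crest, this follows from $0\le U\le W\le g_1$.

Apply Lemma 2.1 with

$$\tilde u=y-W_y+U_y,\qquad\psi=W_x .$$

The function $\tilde u$ has the required Dirichlet values, because $W-U$ equals $g_1$ on the left face and $g_2$ on the right face. The function $\psi$ vanishes on $\Gamma$, and it is constant on the base because $\Phi_g$ is linear there. We find

$$\nabla\tilde u-q=(1-\Delta W)e_2+\nabla U_y .$$

The first term is supported in $\Omega_\delta\setminus\{W>0\}$, which has area at most $\delta^4$. The second is supported in $\{U>0\}\subset\{W>0\}$. There $U_{xy}=(1+\delta)\delta m'$ and $U_{yy}=O(\delta^2)$, and the horizontal section of $\{U>0\}$ has length $\delta m(y)$. This proves the first estimate in (6.1).

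For each $y>y_s$ and small enough $\delta$, that section lies outside $\Omega^*$. The second estimate follows by dominated convergence. ∎

**Example 6.1 (the constant $c_*$).** For $0<\theta_0<\pi$ define a profile by

$$
y=y_s+\ell\,\frac{\theta+\sin\theta}{\theta_0+\sin\theta_0},\qquad m=\cos\theta-\cos\theta_0,\qquad0\le\theta\le\theta_0,
$$

extended by a constant below $y_s$. As $\theta_0\to\pi$,

$$
\int_{y_s}^{y_1}m\,dy\to\frac\ell\pi\int_0^\pi(1+\cos\theta)^2d\theta=\frac{3\ell}2,\qquad\int_{y_s}^{y_1}m\,(m')^2dy\to\frac\pi\ell\int_0^\pi\sin^2\theta\,d\theta=\frac{\pi^2}{2\ell}.
$$

Given a small $s$, choose $\delta=(1+o(1))\,s/\int_{y_s}^{y_1}m\,dy$ so that $|\Omega_\delta\triangle\Omega^*|\ge s$. Use (6.1) and then let $\theta_0\to\pi$. We obtain

$$
\limsup_{s\to0+}\frac{\mathcal M(s)}{s^3}\le\frac12\cdot\frac{\pi^2}{2\ell}\Big(\frac2{3\ell}\Big)^3=c_* .
$$

With Corollary 5.1 this proves assertion 1 of Theorem 2.1.

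In this example $\varphi_\delta(L)=y_1$. The cost tends to zero, while the exit point of the trial boundary stays at distance $\ell$ from the true one.

**Example 6.2 (a compact class).** Let $0<\eta<\ell$, and take a profile vanishing on $[y_s+\eta,y_1]$. Suppose that $2\delta m(0)\le\eta$, and let $X_0\in\hat\Omega$ have distance more than $2\eta$ from $\Omega^*$.

Let $B$ be the disc of radius $\eta$ about $X_0$. By (6.2), $W\le\eta^2/4$ in $B\cap\hat\Omega$. Also $W=0$ on $B\cap\partial\hat\Omega$. Comparison with $|X-X_0|^2/4$ gives $W(X_0)=0$. Hence $f\le\varphi^*+e(\eta)$, where $e(\eta)>0$ tends to zero with $\eta$ by the uniform continuity of $\varphi^*$. We can therefore choose $\varphi_\delta$ in (6.3) with $\varphi^*\le\varphi_\delta\le\varphi^*+2e(\eta)$.

Take $\eta=\ell/(n+1)$. By (6.1), there are $C_n\ge1\ge c_n>0$ such that $F(\Omega_\delta)\le C_n\delta^3$ and $|\Omega_\delta\triangle\Omega^*|\ge c_n\delta$ for small $\delta$. Choose $\delta=\delta_n$ so small that, in addition, $C_nc_n^{-3}\delta_n^{1/n}\le1/n$. The resulting domains satisfy

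$$F(\Omega_n)\le\frac1n\,|\Omega_n\triangle\Omega^*|^\beta\qquad\text{for }0\le\beta\le3-\frac1n .$$

This proves assertion 3 and completes the proof of Theorem 2.1. These domains, together with $\Omega^*$, form a class that is compact with respect to uniform convergence of boundaries, as required in [10].

**Example 6.3 (the exponent 2).** Let $\zeta\in C_0^\infty(\hat\Omega)$ be nonnegative, and positive somewhere on $\Gamma^*$. For small $t>0$ put $\mathcal F_t(x,y)=(x,y+t\zeta(x,y))$ and $\Omega=\mathcal F_t(\Omega^*)$. Apply Lemma 2.1 with $\tilde u=y+p^*\circ\mathcal F_t^{-1}$ and $\psi=W_x^*\circ\mathcal F_t^{-1}$.

The field $\nabla\tilde u-q$ vanishes for $t=0$, and $W^*|_{\Omega^*}$ is smooth up to $\Gamma^*$ on the support of $\zeta$. Thus $F(\Omega)=O(t^2)$, whereas $\int_{\Omega\triangle\Omega^*}d$ is bounded below by a positive multiple of $t$. So the exponent 2 in (4.2) is optimal too.

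## 7. Conclusions

For the homogeneous rectangular dam, a small cost controls the area error with no compactness assumption. The error is $O(F^{1/2})$ at a fixed distance from the vertical faces. In the whole dam it is at most $(1+o(1))(F/c_*)^{1/3}$ as $F\to0$, and neither this exponent nor this constant can be improved. On $\tilde{\mathcal O}$ the cost does not control the height of the exit point.

These statements concern the functional $F$ analysed in [10], not the $L^2$ flux functional used in the computations there. They describe what a given value of the cost guarantees, and do not assert that exact discrete minimizers develop films. Nonhomogeneous dams and sloping faces are not covered.
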